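# K-Adaptability in Stochastic Combinatorial Optimization: Conditional Lower Bounds for General Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In the K-adaptability approach to stochastic combinatorial optimization, $k$ solutions from a feasible set $X\subseteq\{0,1\}^n$ are prepared in advance, and each cost scenario is served by the cheapest of them. Buchheim and Pruente proved that minimizing the expected cost is strongly NP-hard for every fixed $k\ge2$ when $X=\{0,1\}^n$. We show that the size of $X$ alone forces hardness, using randomized reductions that know only a single point of $X$. Consider any sequence of feasible sets of superpolynomial size that can be generated efficiently, each together with one feasible point. Under the randomized Exponential Time Hypothesis, the problem over this sequence has no pseudo-polynomial algorithm for any fixed $k\ge2$. Under the randomized Strong Exponential Time Hypothesis and a mild growth condition, it cannot be solved in time $O^*(|X|^{\max\{1,k-2\}-\varepsilon})$, while enumeration takes time $O^*(|X|^k)$. Under the Strong Exponential Time Hypothesis, the optimal exponent is exactly $k$ for shortest paths and spanning trees, and exactly $\log_23$ for $X=\{0,1\}^n$ and $k=2$.

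## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial optimization problem

$$\min\ \xi^\top x\quad\text{s.t. } x\in X. \tag{P}$$

Suppose that the cost vector $\xi$ is drawn from a known finite list of scenarios. In the K-adaptability approach, which originates in robust optimization [2], one prepares $k$ solutions and uses the cheapest of them once the scenario is revealed. After multiplying each scenario by its probability, minimizing the expected cost amounts to

$$\min\ \sum_{j=1}^l\min\{\xi_j^\top x_1,\dots,\xi_j^\top x_k\}\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mEm}$$

Buchheim and Pruente [4] showed that (mEm) can be hard although (P) is trivial. Their Theorem 4 states that it is strongly NP-hard for every fixed $k\ge2$ and $X=\{0,1\}^n$. They also observe that enumerating the $|X|^k$ candidates is efficient if $k$ is fixed and $|X|$ is polynomial. Under the name *segmentation problem*, (mEm) had been studied by Kleinberg, Papadimitriou and Raghavan [9], who give hardness results for several particular feasible sets; see also Feige [6]. Extensions to uncertain constraints and to two-stage problems are due to Malaguti et al. [11] and Donnini et al. [5].

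These hardness results concern selected feasible sets. They leave open whether some large feasible sets have enough structure to make (mEm) tractable, or to allow an algorithm much faster than enumeration.

Two known arguments give partial answers. First, if $|X|\ge2^{n^\delta}$, then by the Sauer–Shelah lemma some coordinate projection of $X$ is a cube of dimension $n^{\Omega(1)}$, so hardness transfers from the cube by a non-uniform reduction. This way of arguing is used, e.g., by Papadimitriou, Schapira and Singer [14]. It yields nothing for choosing $\log\log n$ out of $n$ items, and in general no bound of the form $|X|^{\Omega(1)}$. Second, the reduction from Dominating Set in [4] can be combined with the lower bound of Pătraşcu and Williams [15]. This concerns only the set of unit vectors, where $|X|^k$ is itself polynomial in the input size.

**Contribution** We extend Theorem 4 of [4] from the cube to all large feasible sets, at the price of randomized reductions, and we determine the exponent of $|X|$ in the running time up to an additive two. Let $k\ge2$ be fixed. Consider any sequence of feasible sets $X_n\subseteq\{0,1\}^n$ with $|X_n|=n^{\omega(1)}$ that can be generated efficiently, each together with one feasible point. The hypotheses used below are stated in Section 2.

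- Under the randomized ETH, (mEm) has no pseudo-polynomial algorithm over this sequence (Corollary 1). A circuit version of the ETH gives a dichotomy for all classes of feasible sets with tractable (P): the problem is tractable if and only if $|X|$ is polynomially bounded (Corollary 2).
- If also $\log|X_{n+1}|=O(\log|X_n|)$, the randomized SETH excludes time $O^*(|X_n|^{\max\{1,k-2\}-\varepsilon})$ for every $\varepsilon>0$ (Theorem 4). This is our main result. For min-max-min robustness, we obtain the exponent $k-1$ under the same assumptions (Theorem 5).

For the three underlying problems examined in [4], we prove tight bounds under the SETH. Enumeration has the optimal exponent for shortest paths and spanning trees. For the cube it does not, and for $k=2$ the optimal running time there is $3^n$ up to subexponential factors (Theorems 6–8).

Our aim of proving hardness for every class of structures is modeled on Marx [12]. We use several standard tools: pairwise independent hashing as in Valiant and Vazirani [16], convexification of functions of binary variables in the spirit of Hammer and Rubin [7], enumeration of carries as in Abboud et al. [1], and grouping of variables as in Lokshtanov et al. [10]. Lemma 6 is a discrete analogue of the Williams–Daly–Zachary theorem from discrete choice theory; see [13]. The main new step is Lemma 7. It shows that scenarios can impose an arbitrary relation on the values $\xi^\top x_1,\dots,\xi^\top x_{k-1}$, provided that their sum is prescribed and one further solution is held fixed. These two provisos account for the loss of two in the exponent.

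**Outline** Section 2 contains definitions, the upper bounds, and two facts about large sets of binary vectors. Section 3 describes which functions can be modeled by scenarios. The lower bounds for general feasible sets are proved in Section 4, and those for specific problems in Section 5. We close with open questions in Section 6.

## 2 Preliminaries

**Definition 1** The *Discrete Min-E-Min Decision Problem* over $X$ asks, for given $\xi_1,\dots,\xi_l\in\mathbb Z^n$ and $\theta\in\mathbb Z$, whether the optimal value of (mEm) is at most $\theta$. We call $(\xi_1,\dots,\xi_l,\theta)$ an *instance*.

The same instance can thus be posed over different sets $X$. A solver also receives a description of $X$, such as a graph, which we assume to have length at least $n$. The number $k$ is always fixed, and logarithms are binary.

The notation $O^*$ hides a polynomial in the length of the input with all numbers written in unary. So time $O^*(1)$ means pseudo-polynomial time. This convention strengthens our lower bounds. The following upper bounds, the first of which is the enumeration from [4], also hold for binary encoding.

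**Theorem 1** *If (P) is solvable in polynomial time, then (mEm) can be solved in time $O^*(|X|^k)$. For $X=\{0,1\}^n$, it can be solved in time $O^*((2^k-1)^n)$.*

*Proof* One call to (P) decides whether a partial assignment extends to a point of $X$. Hence $X$ can be listed with $O(n|X|)$ calls, after which we evaluate all $k$-tuples.

For the cube, suppose that all $k$ solutions have the same entry $z$ in coordinate $i$. This coordinate then contributes $z\sum_j(\xi_j)_i$ to the objective, whatever the other entries are. So only one of the two constant patterns has to be considered in each coordinate. □

**Definition 2** A sequence of non-empty sets $X_n\subseteq\{0,1\}^n$ is

- *explicit* if a description of $X_n$ and one point of $X_n$ can be computed in time polynomial in $n$;
- *superpolynomial* if $\log|X_n|/\log n\to\infty$;
- *regular* if $\log|X_{n+1}|=O(\log|X_n|)$.

Families that exist only in certain dimensions can be padded with coordinates fixed to zero. Examples with all three properties are the spanning trees or perfect matchings of complete graphs, the corner-to-corner paths in directed square grids, and the subsets of size $\lceil\log\log n\rceil$ of $n$ items.

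Throughout, $\varphi$ is a $q$-CNF formula with $v$ variables. That is, its clauses are distinct and have at most $q$ literals each. The *Exponential Time Hypothesis* (ETH) says that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta v})$. The *Strong Exponential Time Hypothesis* (SETH) says that for every $\delta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\delta)v})$ [8]. Their *randomized* versions make the same assertions for algorithms with bounded error. By the *circuit ETH* we mean that, for some $\delta>0$ and all sufficiently large $v$, every Boolean circuit deciding 3-SAT on $v$ variables has size at least $2^{\delta v}$.

We call an integer *small* if its absolute value is bounded by a polynomial in $n+v$. The polynomial may depend on fixed parameters such as $k$ and $q$. An instance is small if $l$, $\theta$ and all entries are small. Each construction below increases such bounds only polynomially, and the constructions are nested to constant depth.

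Our reductions give different roles to the solutions, which we distinguish by a few coordinates. A *marking of order $r$* consists of a set $I$ of $r$ coordinates and linearly independent vectors $m_1,\dots,m_r\in\{0,1\}^I$. There are at most $2^{r^2}n^r$ markings. Each one defines subcubes

$$Q_a:=\{x\in\{0,1\}^n\mid x_I=m_a\},\qquad a=1,\dots,r.$$

Put $\Delta:=|\det(m_1,\dots,m_r)|$. By Cramer's rule, there are linear functions $\sigma_1,\dots,\sigma_r$, with integer coefficients bounded in terms of $r$, such that

$$\sigma_a=\Delta\ \text{ on } Q_a,\qquad \sigma_a=0\ \text{ on } Q_b\ \text{ for } b\ne a. \tag{1}$$

**Lemma 1** *If $|X|\ge2^{r+1}$, then some marking of order $r$ satisfies $|X\cap Q_a|\ge|X|/(2^{r^2+1}n^r)$ for all $a$.*

*Proof* A linear subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ binary vectors. Hence $r$ independent uniform points of $X$ are linearly dependent with probability at most $(1+2+\dots+2^{r-1})/|X|\le1/2$.

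Every linearly independent tuple has a non-singular $r\times r$ submatrix, and thus lies in $Q_1\times\dots\times Q_r$ for some marking. Therefore one marking satisfies $\prod_a|X\cap Q_a|\ge|X|^r/(2^{r^2+1}n^r)$. Since no factor exceeds $|X|$, the claim follows. □

Truth assignments will be read off from solutions by means of a random linear map.

**Lemma 2** *Let $\emptyset\ne Y\subseteq\{0,1\}^n$ and let $P\ge2$ be an integer. Choose $L\in\{0,\dots,P-1\}^{d\times n}$ and $w\in\{0,\dots,P-1\}^d$ independently and uniformly. The probability that no $x\in Y$ satisfies $Lx\equiv w\pmod P$ is at most $P^d/|Y|$.*

*Proof* For $x\ne x'$, the vector $x-x'$ has an entry $\pm1$, so $L(x-x')$ is uniform modulo $P$. For given $L$, the vector $Lx-w$ is uniform modulo $P$. Hence the residues of $Lx-w$, for $x\in Y$, are uniform and pairwise independent. The number of zero residues has mean $|Y|/P^d$ and variance at most its mean. Chebyshev's inequality gives the result. □

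## 3 Modeling with Scenarios

It is convenient to work with objectives in which a term may ignore some solutions and add different constants to the others.

**Definition 3** An *expression* is a function of $k$ binary vectors $x_a$ of the form

$$c_0+\sum_j\min_{a\in S_j}\big(\xi_j^\top x_a+c_{ja}\big),$$

with non-empty index sets $S_j$, a small number of terms, and small integer data. A function is *representable on* a set $T$ of $k$-tuples if an expression agreeing with it on $T$ can be computed in polynomial time.

Affine functions with small integer coefficients are representable, using singletons $S_j$. Representable functions can be added and multiplied by small non-negative integers. The difficulty is that, in general, they cannot be subtracted.

We first show how to return from expressions to instances. A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates.

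**Lemma 3** *Let an expression $G$, subcubes $Q_a$, affine functions $\sigma_a$ with small integer coefficients, and a small integer $\Delta\ge1$ be given, where $a$ ranges over the $k$ solutions. From these data, one can compute in polynomial time a small instance with the following property.*

*Let $X$ be any set such that each $\sigma_a$ equals $\Delta$ on $X\cap Q_a$ and vanishes on $X\cap Q_b$ for $b\ne a$. Then the instance is a yes-instance over $X$ if and only if $G\le0$ for some tuple with $x_a\in X\cap Q_a$ for all $a$.*

*Proof* By choosing sufficiently large constants $c_{ja}$ for $a\notin S_j$, we may assume that each minimum in $G$ ranges over all solutions. Let $\rho_a(x)$ be the number of fixed coordinates of $Q_a$ in which $x$ has the wrong value. This is an affine function. Put

$$\ell_j(x):=\Delta\,\xi_j^\top x+\sum_ac_{ja}\sigma_a(x),\qquad F_0:=\Delta c_0+\sum_j\min_b\ell_j(x_b).$$

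Choose a small integer $M$ exceeding $|F_0|$ on all tuples of binary vectors, and let

$$F:=F_0+\sum_a\min_bM\rho_a(x_b).$$

In every minimum of $F$, one affine function is applied to all solutions. Moving the constant terms to the right-hand side therefore turns the inequality $F\le0$ into a small instance.

If $F\le0$ on a tuple from $X$, then each set $X\cap Q_a$ contains one of the solutions. These $k$ sets are disjoint, since the $\sigma_a$ separate them. As $F$ is symmetric, we may renumber the solutions so that $x_a\in X\cap Q_a$ for all $a$. On all such tuples we have $F=\Delta G$, which proves both directions. □

### 3.1 Functions of One Linear Form

In the next two lemmas, $\xi$ has small integer entries and $K:=\max\{1,\|\xi\|_1\}$. The function $g:\{-K,\dots,K\}\to\mathbb Z$ is given by a table of small values.

**Lemma 4** *If $g$ is concave and $a\ne b$, then $g(\xi^\top(x_a-x_b))$ is representable on the set of all tuples.*

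*Proof* Comparing second differences shows that

$$g(t)=g(-K)+\big(g(1-K)-g(-K)\big)(t+K)+\sum_{|c|<K}\big(2g(c)-g(c-1)-g(c+1)\big)\min\{0,c-t\}.$$

The coefficients in the sum are non-negative. For $t=\xi^\top(x_a-x_b)$, we have $\min\{0,c-t\}=\min\{\xi^\top x_a,\ \xi^\top x_b+c\}-\xi^\top x_a$. □

For the rest of this section, we write $k=r+1$ and number the solutions $x_0,\dots,x_r$. Let $T_0$ be the set of tuples with $x_0=0$. On this set, concavity is no longer needed.

**Lemma 5** *For arbitrary $g$ and $a\ge1$, the function $g(\xi^\top x_a)$ is representable on $T_0$.*

*Proof* Any two entries $z,z'$ of $x_a=x_a-x_0$ satisfy

$$zz'=z+\min\{0,z'-z\},\qquad -zz'=\min\{0,1-z-z'\}.$$

By Lemma 4, both products are representable on $T_0$. Expanding the square, so is $(\xi^\top x_a)^2$. For $C:=2\max|g|$, the function $g(t)-Ct^2$ is concave. Apply Lemma 4 to it and add $C(\xi^\top x_a)^2$. □

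### 3.2 Relations Between Several Solutions

We next determine how to write a function of several variables in terms of minima. Let $B:=\{0,\dots,K\}^r$ with $K\ge1$. We denote the all-ones vector by $\mathbf 1$, the incidence vector of a set $V$ by $\mathbf 1_V$, and the support of $p\in B$ by $U(p)$. For $f:B\to\mathbb Z$, put

$$\mu_f(p):=\sum_{V\subseteq U(p)}(-1)^{|V|}f(p-\mathbf 1_V).$$

By Möbius inversion, these are the unique coefficients such that $f(t)=\sum_{p\le t}\mu_f(p)$ for all $t\in B$. We call $f$ *shift-invariant* if $f(t+\mathbf 1)=f(t)$ whenever both arguments belong to $B$. Square brackets around a statement denote its truth value.

**Lemma 6** *Let $B^*:=\{p\in B\mid\max_ap_a=K\}$ and $N_p(t):=K+\min_a(t_a-p_a)$. Every shift-invariant function $f$ satisfies*

$$f(t)=f(0)+\sum_{p\in B^*}\mu_f(p)\,N_p(t)\qquad\text{for all } t\in B.$$

*Proof* For $p\in B^*$ and $t\in B$, we have $0\le\max_a(p_a-t_a)\le K$, and hence

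$$N_p(t)=\sum_{i=0}^{K-1}\big[\,t\ge(p-i\mathbf 1)_+\big].$$

The largest entry of $(p-i\mathbf 1)_+$ is $K-i$. So $N_p(0)=0$, and the restriction of $\mu_{N_p}$ to $B^*$ is one at $p$ and zero elsewhere.

Let $\Psi$ be the difference of the two sides of the claimed identity. Then $\Psi(0)=0$, and $\mu_\Psi$ vanishes on $B^*$. The latter implies

$$\Psi(t)=\Psi\big(\min\{t,(K-1)\mathbf 1\}\big), \tag{2}$$

where the minimum is taken componentwise.

Since $N_p(t+\mathbf 1)=N_p(t)+1$, the difference $\Psi(t+\mathbf 1)-\Psi(t)$ is the same for all $t\le(K-1)\mathbf 1$. By (2), it is zero for $t=(K-1)\mathbf 1$. Thus $\Psi$ is unchanged both by adding $\mathbf 1$ and by the truncation in (2). Alternating these operations leads from every point of $B$ to $(K-1)\mathbf 1$. Hence $\Psi$ is constant, and therefore zero. □

**Definition 4** A *test* consists of a vector $\xi$ with small integer entries, a small integer $s$, and a list $A$ of a small number of vectors in $\mathbb Z^r$, each having small entries that sum to $s$. A tuple $(x_1,\dots,x_r)$ *passes* the test if $(\xi^\top x_1,\dots,\xi^\top x_r)\in A$.

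Applying Lemma 6 directly to a test would produce negative coefficients. We remove them by adding a polynomial whose mixed derivatives of order at least two are all positive. When the sum of the arguments is $s$, this polynomial splits into functions of one variable, and so it can be subtracted again by Lemma 5.

**Lemma 7** *Let $r\ge2$. For every test, there is a function representable on $T_0$ that is zero if $(x_1,\dots,x_r)$ passes the test, and at least one otherwise.*

*Proof* Let $K:=\max\{1,\|\xi\|_1\}$. Adding a common constant to the values $\xi^\top x_a$ gives numbers $t_a\in\{0,\dots,K\}$. We translate $A$ and $s$ accordingly.

Define $g:B\to\{0,1\}$ by letting $g(t)=0$ if and only if $t\in A+\mathbb Z\mathbf 1$. This function is shift-invariant. If $\sum_at_a=s$, then $g(t)=0$ is equivalent to $t\in A$.

Put $H:=4r^2K$ and

$$y_a(t):=H+\sum_{b=1}^rt_b-rt_a,\qquad\Phi(t):=-\sum_{a=1}^ry_a(t)^r.$$

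The polynomial $\Phi$ is shift-invariant too. Let $U\subseteq\{1,\dots,r\}$ have $u\ge2$ elements. Differentiating once with respect to each $t_b$ with $b\in U$ gives

$$\partial_U\Phi=\frac{r!}{(r-u)!}\Big((r-1)\sum_{a\in U}y_a^{\,r-u}-\sum_{a\notin U}y_a^{\,r-u}\Big).$$

On the real box $[0,K]^r$ we have $|y_a-H|\le rK$, and

$$\Big(\frac{H+rK}{H-rK}\Big)^r=\Big(1+\frac2{4r-1}\Big)^r\le e^{4/7}<2.$$

So all powers $y_a^{\,r-u}$ lie between $\lambda:=(H-rK)^{r-u}\ge1$ and $2\lambda$. It follows that

$$\partial_U\Phi\ge2(r-1)\lambda-2(r-2)\lambda\ge1.$$

If $U(p)=U$, then $\mu_\Phi(p)$ is the integral of $\partial_U\Phi$ over the $u$-dimensional unit cube with opposite corners $p-\mathbf 1_U$ and $p$. Hence $\mu_\Phi(p)\ge1$.

Since $|\mu_g(p)|\le2^r$, the shift-invariant function $f:=g+2^r\Phi$ satisfies $\mu_f(p)\ge0$ whenever $|U(p)|\ge2$. For $p\in B^*$ with $U(p)=\{a\}$, we have $N_p(t)=t_a$, so the sign of the coefficient does not matter. As $r$ is fixed, $|B|$ and all values of $f$ are small. Lemma 6 thus shows that $f(t)$ is representable.

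By Lemmas 4 and 5, the following two functions are also representable on $T_0$:

$$R(t):=\sum_a(H+s-rt_a)^r,$$

$$D(t):=\Big(\sum_at_a-s\Big)^2=r\sum_at_a^2-\sum_{a<b}(t_a-t_b)^2-2s\sum_at_a+s^2.$$

Choose a small integer $M>\max_B|f+2^rR|$ and consider $f+2^rR+MD$. If $\sum_at_a=s$, then $R=-\Phi$ and $D=0$, so this function equals $g$. Otherwise $D\ge1$, and the function is at least one. □

## 4 Complexity Results

We first store a truth assignment in a single solution, which suffices to exclude pseudo-polynomial algorithms (Section 4.1). We then spread the assignment over $k-2$ solutions (Section 4.2), and finally treat the robust variant (Section 4.3).

### 4.1 NP-hardness and a Dichotomy

**Theorem 2** *Fix $k\ge2$ and $q\ge3$. There is a randomized polynomial-time algorithm that, given $\bar x\in\{0,1\}^n$ and a $q$-CNF formula $\varphi$, outputs at most $(2n)^{k^2}$ small instances. For every $X\subseteq\{0,1\}^n$ containing $\bar x$, the following holds.*

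*(a) If $\varphi$ is unsatisfiable, none of them is a yes-instance over $X$.*

*(b) If $\varphi$ is satisfiable and $|X|\ge(2n)^{k^2}2^v$, then with probability at least $1/2$ one of them is a yes-instance over $X$.*

*Proof* Complementing a coordinate changes the sign of one entry of each scenario and adds a constant to the objective. We may therefore assume $\bar x=0$. Put $r:=k-1$.

Choose $L\in\{0,1\}^{v\times n}$ and $w\in\{0,1\}^v$ uniformly, and interpret $Lx_1-w \bmod 2$ as a truth assignment. Let $L_j^\top$ denote the rows of $L$. For a clause on the variables $j_1,\dots,j_{q'}$, where $q'\le q$, put

$$\xi:=\sum_{i=1}^{q'}(n+1)^{i-1}L_{j_i}.$$

The numbers $L_{j_i}^\top x_1$ are the digits of $\xi^\top x_1$ in base $n+1$. Thus $\xi^\top x_1$ determines whether the clause is violated. By Lemma 5, the number of violated clauses agrees on $T_0$ with an expression $G$.

For each marking of order $r$, we output the instance obtained from $G$ by Lemma 3. Here we use the data in (1), together with $Q_0:=\{0\}$ and $\sigma_0:=\Delta-\sum_{a\ge1}\sigma_a$. Assertion (a) is immediate.

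For (b), note that $k^2\ge r^2+2$. Lemma 1 therefore provides a marking, independent of $L$ and $w$, with $|X\cap Q_a|\ge2^{v+1}$ for all $a\ge1$. Let $y$ be a satisfying assignment. As $w+y$ is uniform modulo two, Lemma 2 shows that with probability at least $1/2$ some $x_1\in X\cap Q_1$ encodes $y$. With $x_0=0$ and arbitrary $x_a\in X\cap Q_a$ for $a\ge2$, we then have $G=0$. □

For $X=\{0,1\}^n$, one can fix any marking and let $L$ read off $v$ coordinates outside $I$. The reduction is then deterministic, and we recover Theorem 4 of [4]. In general, we obtain

**Corollary 1** *Fix $k\ge2$, and consider the Discrete Min-E-Min Decision Problem over an explicit sequence $(X_n)$.*

*(i) If $|X_n|\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$, the problem is strongly NP-hard under randomized Turing reductions with one-sided error.*

*(ii) If the sequence is superpolynomial, the problem has no pseudo-polynomial algorithm unless the randomized ETH fails.*

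*Proof* We apply Theorem 2 with $q=3$. For (i), the choice $n:=(2v)^{\lceil1/\delta\rceil}$ satisfies the size condition in (b) for all large $v$.

For (ii), a pseudo-polynomial algorithm would solve all instances produced by the reduction in total time $O((n+v)^D)$, for some constant $D$. For any rational $\gamma>0$, the choice $n:=2^{\lceil\gamma v\rceil}$ satisfies the size condition for all large $v$. So 3-SAT could be solved with bounded error in time $O(2^{\gamma Dv})$ for arbitrarily small $\gamma$. □

With a non-uniform hypothesis, we need no assumption on how the feasible sets are generated or how often large ones occur.

**Corollary 2** *Assume the circuit ETH and fix $k\ge2$. Let $\mathcal X$ be any class of feasible sets over which (P) is solvable in polynomial time. Then (mEm) is solvable in polynomial time over $\mathcal X$ if and only if $|X|$ is polynomially bounded in the description length of $X\in\mathcal X$.*

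*Proof* Sufficiency follows from Theorem 1. Conversely, suppose that (mEm) is solvable in polynomial time, but that for every integer $C$ some $X\in\mathcal X$ of description length $N$ has $|X|\ge(2N)^C$. For $C>k^2$, put $v:=\lfloor(C-k^2)\log(2N)\rfloor$. Then $C-k^2\le v\le n\le N$, and the size condition of Theorem 2 holds.

There are $2^{O(v^3)}$ formulas in 3-CNF on $v$ variables. After $O(v^3)$ independent repetitions of the reduction, a union bound shows that some choice of the random bits is correct for all of them. We hard-wire these bits, the description of $X$, and one point of $X$. This gives a circuit for 3-SAT of size at most $(2N)^D$, where $D$ does not depend on $C$. For large $C$, this contradicts the circuit ETH. □

### 4.2 The Exponent of Enumeration

We now translate a formula into tests. Let $\eta$ be the reciprocal of a fixed positive integer. For fixed $r\ge2$, put

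$$\beta:=\lceil\log(rn)/\eta\rceil,\qquad P:=2^\beta.$$

Then $P\le2(rn)^{1/\eta}$ is small, and $rn\le P^\eta$.

**Lemma 8** *Given $n$ and $\varphi$, a randomized algorithm can produce at most $P\,2^{\eta v}$ systems of tests, in polynomial time per system, such that the following holds.*

*(a) If some tuple of binary vectors passes all tests of one system, then $\varphi$ is satisfiable.*

*(b) Let $\varphi$ be satisfiable, and let $Y_1,\dots,Y_r\subseteq\{0,1\}^n$ be fixed sets of size at least $2rP\,2^{v/(r-1)}$. With probability at least $1/2$, some tuple in $Y_1\times\dots\times Y_r$ passes all tests of one system.*

*Proof* Put $d:=\lceil v/((r-1)\beta)\rceil$, so that $P^d\le P\,2^{v/(r-1)}$. Identify the variables of $\varphi$ with distinct binary digits of the entries of $r-1$ vectors $y_1,\dots,y_{r-1}\in\{0,\dots,P-1\}^d$. Choose $L\in\{0,\dots,P-1\}^{d\times n}$ and $w_1,\dots,w_r\in\{0,\dots,P-1\}^d$ independently and uniformly. A tuple $(x_1,\dots,x_r)$ encodes the assignment given by $y_a:=Lx_a-w_a\bmod P$ for $a<r$.

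We build one system for each $s\in\{0,\dots,rnP-1\}^d$ with $s\equiv w_1+\dots+w_r\pmod P$. The number of systems is $(rn)^d\le P^{\eta d}\le P\,2^{\eta v}$. The system for $s$ contains two kinds of tests.

- For each row $L_j^\top$ of $L$, it contains the test with vector $L_j$ and sum $s_j$. Its list consists of all vectors in $\{0,\dots,nP-1\}^r$ with this sum.
- Consider a clause whose variables are stored in the rows $j_1,\dots,j_{q'}$, where $q'\le q$. Put
 $$\xi:=\sum_i(nP)^{i-1}L_{j_i},\qquad s':=\sum_i(nP)^{i-1}s_{j_i}.$$
 The numbers $L_{j_i}^\top x_a$ are the digits of $\xi^\top x_a$ in base $nP$. So $(\xi^\top x_1,\dots,\xi^\top x_r)$ determines the truth value of the clause. The system contains the test with vector $\xi$ and sum $s'$. Its list consists of those vectors in $\{0,\dots,(nP)^{q'}-1\}^r$ with sum $s'$ for which the clause is true.

All these data are small. A tuple passes all tests of the system if and only if $L(x_1+\dots+x_r)=s$ and the encoded assignment satisfies $\varphi$. This proves (a).

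For (b), let $y_1^*,\dots,y_{r-1}^*$ describe a satisfying assignment, and put $y_r^*:=-\sum_{a<r}y_a^*$. By Lemma 2 and a union bound, with probability at least $1/2$ each $Y_a$ contains a point $x_a$ with $Lx_a\equiv w_a+y_a^*\pmod P$. The vector $s:=L(x_1+\dots+x_r)$ then has entries in $\{0,\dots,rnP-1\}$ and is congruent to $w_1+\dots+w_r$. The tuple passes all tests of the system for this $s$. □

**Theorem 3** *Fix $k\ge2$, $q\ge3$ and $\eta$, and let $\kappa:=\max\{1,k-2\}$. There are a constant $c$ and a randomized algorithm that, given $\bar x$ and $\varphi$, outputs at most $(2n)^c2^{\eta v}$ small instances, in polynomial time per instance. Assertions (a) and (b) of Theorem 2 hold for every $X$ containing $\bar x$, with the size condition replaced by*

$$|X|\ge(2n)^c\,2^{v/\kappa}.$$

*Proof* For $k\le3$, this follows from Theorem 2. Otherwise let $r:=k-1$, so that $\kappa=r-1$, and assume again that $\bar x=0$.

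For each system from Lemma 8, add up the functions that Lemma 7 provides for its tests. On $T_0$, the resulting expression is at most zero exactly if all tests are passed. For each system and each marking of order $r$, we output the instance from Lemma 3, with $Q_0$ and $\sigma_0$ as in the proof of Theorem 2.

Assertion (a) follows from Lemma 8(a). For (b), take the marking from Lemma 1 and apply Lemma 8(b) to $Y_a:=X\cap Q_a$. This is possible if

$$|X|\ge2^{r^2+2}\,r\,n^rP\,2^{v/\kappa}.$$

The number of instances is at most $2^{r^2}n^rP\,2^{\eta v}$. Since $P$ is polynomial in $n$, both bounds have the required form. □

We can now prove our main result.

**Theorem 4** *Let $(X_n)$ be any explicit, superpolynomial and regular sequence. Fix $k\ge2$ and let $\kappa:=\max\{1,k-2\}$. Unless the randomized SETH fails, there is no $\varepsilon>0$ such that the Discrete Min-E-Min Decision Problem over $(X_n)$ can be solved in time $O^*(|X_n|^{\kappa-\varepsilon})$.*

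*Proof* Suppose that such an algorithm exists, where without loss of generality $\varepsilon<1$. Write $h(n):=\log|X_n|$. Choose positive integers $\Lambda$ and $n_0$ with $h(n+1)\le\Lambda h(n)$ for all $n\ge n_0$. Fix $\eta\le\varepsilon/(2\kappa)$ and put $\gamma:=\eta/\Lambda$. These constants do not depend on $q$.

Now fix $q$, let $c$ be the constant from Theorem 3, and let $\varphi$ have a large number $v$ of variables. Take the least $n\ge n_0$ with $h(n)\ge v/(\kappa\Lambda)$. Since $h(n)\le n$, this $n$ tends to infinity with $v$. By minimality and regularity, $h(n)\le v/\kappa$. As the sequence is superpolynomial, it follows that $\log n=o(v)$. The integer

$$u:=\big\lfloor\kappa\big(h(n)-c\log(2n)\big)\big\rfloor$$

thus satisfies

$$v/\Lambda-o(v)\le u\le v,\qquad(2n)^c2^{u/\kappa}\le|X_n|\le2^{u/\kappa+o(v)}.$$

We enumerate the assignments to $v-u$ of the variables. To each remaining formula on $u$ variables we apply Theorem 3, and we solve all resulting instances over $X_n$. We accept if a yes-instance occurs. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/2$. Every polynomial in $n+v$ is $2^{o(v)}$, so the running time is at most

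$$2^{v-u}\cdot2^{\eta u}\cdot2^{(1-\varepsilon/\kappa)u}\cdot2^{o(v)}\le2^{v-\eta u+o(v)}\le2^{(1-\gamma)v+o(v)}.$$

We may be unable to compute $h$, and hence $n$ and $u$. We therefore run this procedure for all $n\le2^{\gamma v/4}$ and all $u\le v$, aborting each run after $2^{(1-\gamma/2)v}$ steps. Assertion (a) does not depend on $|X_n|$, so no run accepts an unsatisfiable formula. For large $v$, the run with the correct parameters is included and is not aborted.

After two independent repetitions, we have solved $q$-SAT with bounded error in time $O(2^{(1-\gamma/5)v})$. As $\gamma$ is independent of $q$, the randomized SETH fails. □

### 4.3 Connection to Min-Max-Min Robustness

Replacing the expectation by the worst case leads to

$$\min\ \max_j\ \min\{\xi_j^\top x_1,\dots,\xi_j^\top x_k\}\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mmm}$$

Buchheim and Kurtz [3] proved hardness of this problem for several classical feasible sets. Here our method yields a larger exponent, because no solution has to be held fixed.

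**Theorem 5** *For every fixed $k\ge2$, Theorems 3 and 4 hold for the decision version of (mmm) with $\kappa:=k-1$.*

*Proof* We apply Lemma 8 with $r:=k$. Consider a test $(\xi,s,A)$, and write $t_a:=\xi^\top x_a$ and $K:=\|\xi\|_1$. For each $p\in\{-K,\dots,K\}^k\setminus A$, we impose

$$\min_a(t_a-p_a)\le-1\ \ \text{ if }\textstyle\sum_ap_a\ge s,\qquad\displaystyle\min_a(p_a-t_a)\le-1\ \ \text{ otherwise.} \tag{3}$$

If $t\notin A$, the condition for $p=t$ is violated. Now let $t\in A$, so that $\sum_at_a=s$. In the first case of (3), $t\ge p$ would force $t=p$, contrary to $p\notin A$. In the second case, $t\le p$ is impossible. Hence the conditions (3) hold exactly if the test is passed.

Fix a system and a marking of order $k$. For each $a$, we also impose

$$\min_b\ \sum_{i\in I}\big(1-2(m_a)_i\big)(x_b)_i\le-\|m_a\|_1.$$

This says that some solution lies in $Q_a$. After renumbering, we thus have $x_a\in Q_a$ for all $a$. For such tuples, the two conditions in (3) read $\min_b\ell(x_b)\le-\Delta$ and $\min_b(-\ell(x_b))\le-\Delta$, where

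$$\ell(x):=\Delta\,\xi^\top x-\sum_ap_a\sigma_a(x).$$

We impose them in this form. Every condition now bounds the minimum of one linear function over all solutions by a negative integer dividing $k!\Delta$. Scaling all right-hand sides to $-k!\Delta$ gives a small instance of (mmm).

This is a yes-instance exactly if some tuple with $x_a\in X\cap Q_a$ for all $a$ passes all tests of the system. The rest of the proof of Theorem 3 applies with $r=k$, and the proof of Theorem 4 is unchanged. □

## 5 Specific Underlying Problems

For the underlying problems considered in [4], we can use the structure of $X$ to match the bounds of Theorem 1. All reductions in this section are deterministic.

### 5.1 Unconstrained Binary Optimization Problem

For $k=2$, Theorem 1 gives the running time $O^*(3^n)$. The base cannot be improved.

**Theorem 6** *Unless the SETH fails, there is no $\alpha\in(1,3)$ such that the Discrete Min-E-Min Decision Problem with $k=2$ and $X=\{0,1\}^n$ can be solved in time $O^*(\alpha^n)$.*

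*Proof* Let $T$ be the set of pairs $(x_1,x_2)$ with disjoint supports, and write $z:=x_2-x_1$. On $T$, the function $z_i^2=(x_1)_i+(x_2)_i$ is linear. By Lemma 4, both functions

$$\pm2z_iz_j=z_i^2+z_j^2-(z_i\mp z_j)^2$$

are therefore representable on $T$, and so is $(\xi^\top z)^2$. As in the proof of Lemma 5, every function $g(\xi^\top z)$ with small data is then representable on $T$.

Given $\alpha$, fix an integer $\beta$ such that $\beta':=\lfloor\beta\log3\rfloor>\beta\log\alpha$. For a $q$-CNF formula $\varphi$, put $n:=\beta\lceil v/\beta'\rceil+1$. Divide the first $n-1$ entries of $z$ into groups of size $\beta$. Each group encodes $\beta'$ truth values through a fixed surjection $\{-1,0,1\}^\beta\to\{0,1\}^{\beta'}$.

A clause depends on at most $q\beta$ entries of $z$. These are determined by $\xi^\top z$ if $\xi$ has the values $1,3,9,\dots$ in the corresponding positions and is zero elsewhere. Hence the number of violated clauses agrees on $T$ with an expression $G$. We add $M\sum_i\min\{(x_1)_i,(x_2)_i\}$, with a small integer $M>\max|G|$, so that the expression becomes positive outside $T$.

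Let $Q_1$ and $Q_2$ fix the last coordinate to zero and one, respectively. Let $\sigma_2$ be this coordinate, $\sigma_1:=1-\sigma_2$, and $\Delta:=1$. Every truth assignment is encoded by a pair in $T\cap(Q_1\times Q_2)$. So Lemma 3 produces an instance that is a yes-instance exactly if $\varphi$ is satisfiable.

An algorithm with running time $O^*(\alpha^n)$ would thus solve $q$-SAT in time $2^{v\beta\log(\alpha)/\beta'+o(v)}$ for every $q$. This contradicts the SETH. □

### 5.2 Shortest Path Problem

If each solution can store its part of the assignment in coordinates that the others do not use, then nothing is lost in the exponent.

**Lemma 9** *Fix $k\ge2$ and $q$. Let $X$, $Q_a$, $\sigma_a$ and $\Delta$ be as in Lemma 3. Suppose that we are given linear maps $Z_1,\dots,Z_k:\mathbb R^n\to\mathbb R^d$ with small integer coefficients such that $Z_a$ maps $X\cap Q_a$ onto $\{0,1\}^d$ and vanishes on $X\cap Q_b$ for $b\ne a$. Then every $q$-CNF formula with at most $kd$ variables can be transformed in polynomial time into a small instance that is a yes-instance over $X$ exactly if the formula is satisfiable.*

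*Proof* We work on the set $T$ of tuples with $x_a\in X\cap Q_a$ for all $a$. Regard $z:=(z_1,\dots,z_k)$, where $z_a:=Z_ax_a$, as a truth assignment. Every function of the form

$$f(z)=\min_a\big(\zeta_a^\top z_a+c_a\big) \tag{4}$$

with small integer data is representable on $T$, using $\xi:=\sum_aZ_a^\top\zeta_a$.

Suppose that $f$ involves only a set $J$ of at most $q$ variables. Complementing the variables in a subset $V\subseteq J$ gives another function $f_V$ of the form (4). The sum of all $f_V$ is a constant $C$, as it runs through all assignments to $J$. Hence $-f=\sum_{V\ne\emptyset}f_V-C$ is representable on $T$ as well.

Next, all integers $t_1,\dots,t_k$ satisfy

$$[t_1=\dots=t_k]=\sum_{U\subseteq\{1,\dots,k\}}(-1)^{k-|U|}\min_a\big(t_a+[a\in U]\big). \tag{5}$$

Indeed, if all $t_a$ agree, the minimum is $t_1+1$ for the full set and $t_1$ for every other set. If $t_a>t_b$ for some $a$ and $b$, the minimum does not depend on whether $a\in U$, and the terms cancel in pairs.

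For a given clause, let $n_a$ be the number of its true literals among the variables of $z_a$. This is an affine function of $z_a$. Since $k\ge2$ and all $n_a$ are non-negative, the clause is violated exactly if $-n_1=n_2=\dots=n_k$. By (5), the truth value of this statement is a signed sum of functions (4) that involve only the variables of the clause. So the number of violated clauses is representable on $T$, and we apply Lemma 3. □

**Theorem 7** *Fix $k\ge2$ and $\varepsilon>0$. Unless the SETH fails, the Discrete Min-E-Min Decision Problem for shortest paths cannot be solved in time $O^*(|X|^{k-\varepsilon})$. This holds even for series-parallel digraphs and non-negative scenarios.*

*Proof* We may assume $\varepsilon<1$. Given $\varphi$, put $d:=\lceil v/k\rceil$. Connect a source to a sink by $k$ internally disjoint branches. Each branch consists of an entry arc followed by $d$ diamonds, where a diamond is a pair of parallel paths with two arcs each. Then $|X|=k2^d$.

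Let $\sigma_a$ be the variable of the entry arc of branch $a$, let $Q_a$ fix this variable to one, and put $\Delta:=1$. Let $Z_a$ read off one chosen arc from each diamond of branch $a$. Lemma 9 applies.

All feasible paths have the same number of arcs. We can therefore make the scenarios non-negative by adding a constant to all entries and adjusting $\theta$. An algorithm as in the statement would solve $q$-SAT in time $2^{(1-\varepsilon/k)v+o(v)}$ for every $q$. □

### 5.3 Spanning Tree Problem

**Theorem 8** *Fix $k\ge2$ and $\varepsilon>0$. Unless the SETH fails, the Discrete Min-E-Min Decision Problem for spanning trees cannot be solved in time $O^*(|X|^{k-\varepsilon})$. This holds even for complete graphs and non-negative scenarios.*

*Proof* Put $d:=\lceil v/k\rceil$, which we may assume to be large. Let $\beta$ be the largest integer with $\beta^22^\beta\le d$, so that $\beta=(1+o(1))\log d$. Consider the complete graph on one root, $k$ groups of $2^\beta$ hubs each, and $\lceil d/\beta\rceil$ further vertices, called clients. It has $\nu=(1+o(1))d/\beta$ vertices. By Cayley's formula,

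$$|X|=\nu^{\nu-2}\le2^{d+o(d)}.$$

The subcube $Q_a$ fixes all edges between the root and the hubs to one, leaves the edges between the clients and group $a$ free, and fixes all other edges to zero. A spanning tree in $Q_a$ joins each client to exactly one hub of group $a$, and all such choices are possible.

Let $\sigma_a$ count the edges between the first client and group $a$, and put $\Delta:=1$. Label the hubs of each group by the vectors in $\{0,1\}^\beta$. For each client, the sum of the labels of its neighbors in group $a$ is a linear function of the edge variables. Let $Z_a$ consist of $d$ of the resulting coordinates.

Lemma 9 applies. Since all spanning trees have $\nu-1$ edges, we conclude as in the proof of Theorem 7. □

## 6 Conclusion

Under the hypotheses of Section 2, the complexity of (mEm) for fixed $k\ge2$ is largely determined by the number of feasible solutions. For every explicit, superpolynomial and regular sequence with tractable underlying problem, the optimal exponent of $|X|$ lies between $\max\{1,k-2\}$ and $k$. The upper end is attained by shortest paths and spanning trees, but not by the cube.

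We do not know whether the general lower bound can be raised to $k-1$, as it can for min-max-min robustness. For the cube and $k\ge3$, our results place the optimal base of the running time between $2^{k-2}$ and $2^k-1$, and its exact value remains open.
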